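# Averaging Over All Cheapest Tree Edit Scripts Is Hard, Unless One Tree Is Shallow

Claude

*Autonomous unpublished manuscript*

## 1 A Cheapest Edit Script Is a Mapping With a Merge and a Schedule

Bellet et al. (2012) learn edit costs by fixing one cheapest edit script per pair of inputs. Paaßen (2018a) gives an example in which this worsens the loss, and repairs the example by averaging over all cheapest scripts and enforcing pseudo-metric properties. The polynomial algorithm for this average (Paaßen et al. 2018; Paaßen 2018b) counts one script per co-optimal mapping. *Can the average still be computed if every script counts?* We show that it can if one tree has bounded depth (Theorem 3). In general, even a rough estimate is NP-hard to obtain, already for unlabeled trees (Theorem 6).

We write an ordered forest over an alphabet $\mathcal X$ as a word of labeled brackets, with one matching pair per node. A deletion removes a matching pair, an insertion adds one, and a replacement changes a label. As in Paaßen (2018b, Definitions 2 and 5), edits are specified by positions and labels, and a script is a list of edits. We exclude edits that do nothing. Throughout, $\bar x,\bar y$ are trees and $n=|\bar x|+|\bar y|$.

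A metric $c$ on $\mathcal X\cup\{-\}$ is *strict* if the triangle inequality is strict for any three distinct points. Examples are the unit cost function $c_0$ and the Euclidean cost of any embedding with linearly independent symbol vectors and the gap at the origin. We write $d$ for the unit-cost edit distance between $\bar x$ and $\bar y$.

A *mapping* $M$ is a partial matching between the nodes of $\bar x$ and $\bar y$ that preserves the order of brackets. Its edits delete the unmatched nodes of $\bar x$, insert those of $\bar y$, and replace the labels of matched nodes where they differ. A mapping of minimum cost is *co-optimal*. A script is *direct* if it edits no node twice. The surviving nodes of a script form a mapping, and every mapping arises from a direct script (Tai 1979; Zhang and Shasha 1989). Let $S(M)$ be the number of direct scripts with mapping $M$, and let $S$ be the number of cheapest scripts.

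Each mapping has a 0/1 matrix whose entries $(u,v)$, $(u,-)$ and $(-,v)$ indicate matches, deletions and insertions. The *script average* $\mathbf P_c$ is the mean of this matrix over all cheapest scripts. The *mapping average* is its mean over all co-optimal mappings. Writing $x_u,y_v$ for labels, with $x_-=y_-=-$, the *pseudo edit distance* is
$$\tilde d_c(\bar x,\bar y)=\sum_{u,v}(\mathbf P_{c_0})_{u,v}\cdot c(x_u,y_v).$$

A *merge* of $M$ is an interleaving of the two bracket words in which corresponding brackets of matched nodes are identified. Two nodes *cross* in a merge if their brackets alternate. A *schedule* is a linear order of the edits of $M$. A deleted node $u$ and an inserted node $v$ *coexist* if $v$ is inserted before $u$ is deleted.

**Theorem 1.** *Let $c$ be a strict metric. Then the cheapest scripts are exactly the direct scripts whose mapping is co-optimal.*

*Further, the direct scripts with mapping $M$ are in bijection with the pairs of a merge and a schedule of $M$ such that, for all deleted $u$ and inserted $v$:*

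- *(A) if $u$ and $v$ cross, they do not coexist;*
- *(B) if a bracket of $u$ is immediately followed by a bracket of $v$, they coexist.*

*Proof.* Follow the label of one node through a script, writing $-$ while the node is absent. The edits of this node cost at least the distance between its first and last label, and strictly more if there are two or more edits. So a script costs at least as much as its mapping, with equality exactly if it is direct. This proves the first claim.

Now fix a schedule. Given a merge that satisfies (A), keep at each time only the brackets of the nodes that are present. No two of these nodes cross, so we obtain a sequence of forests and a direct script with mapping $M$.

Every direct script with this mapping and schedule arises in this way. To see this, run the script, but leave deleted brackets in place, and put new brackets anywhere that is consistent with the nodes present. The final word is a merge that satisfies (A) and yields the script.

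A script determines its schedule and identifies each intermediate node with a node of $\bar x$ or $\bar y$. Hence two merges yield the same script exactly if they order the brackets of all coexisting pairs alike. It remains to show that each such class contains exactly one merge with (B).

If (B) fails, swap the two offending brackets. This stays in the class and moves an inserted bracket to the left of a deleted one. So finitely many swaps reach a merge with (B).

Suppose that two merges $\mu\ne\mu'$ of one class satisfy (B). At their first difference, one of them, say $\mu$, has a deleted bracket, and $\mu'$ has an inserted bracket $\beta$. In $\mu$, all brackets from this position up to $\beta$ are deleted ones. Let $\alpha$ be the last of them. By (B), the nodes of $\alpha$ and $\beta$ coexist. But $\alpha$ precedes $\beta$ in $\mu$ and follows it in $\mu'$, a contradiction. ∎

**Remark:** The matched brackets cut both words into corresponding stretches. Suppose that no stretch contains both deleted and inserted brackets. Then the merge is unique and (B) is void. If we give the $k$ edits of $M$ independent uniform times $\tau\in[0,1]$, we obtain
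$$S(M)=k!\cdot\Pr\big[\tau_u<\tau_v\text{ whenever a deleted }u\text{ crosses an inserted }v\big].\tag{1}$$
Condition (B) adapts the lexicographic normal form of partially commuting words (Anisimov and Knuth 1979).

## 2 The Two Averages Agree on Sequences, But Not on Trees

**Theorem 2.** *Under unit costs, every co-optimal mapping satisfies $2^{-d}\,d!\le S(M)\le4^d\,d!$. If both trees are sequences, meaning that no node has more than one child, then $S(M)=d!$ and the two averages agree.*

*However, the averages can differ for trees with three nodes.*

*Proof.* There are $d!$ schedules. A merge is determined by the pattern of deleted and inserted brackets among the at most $2d$ unmatched ones, which gives the upper bound. At least a fraction $2^{-d}$ of the schedules put all deletions before all insertions. For these, (A) always holds, which gives the lower bound.

Now consider sequences. If a deleted and an inserted node had equally many matched ancestors, we could match them and lower the cost. So these numbers differ, which means that the two nodes share no stretch and are nested. Equation (1) yields $S(M)=d!$.

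Finally, let $\bar x=\mathtt{1(2(3))}$ and $\bar y=\mathtt{1(2,3)}$. Here $d=2$, and there are two co-optimal mappings. One deletes and inserts $\mathtt 3$. It has two scripts, via $\mathtt{1(2)}$ and $\mathtt{1(2(3),3)}$. The other deletes and inserts $\mathtt 2$. It has three scripts, via $\mathtt{1(3)}$, $\mathtt{1(2,2(3))}$ and $\mathtt{1(2(2,3))}$. So $\mathtt 2$ is deleted in $1/2$ of the mappings, but in $3/5$ of the scripts. ∎

**Remark:** The closest earlier algorithms disregard the order of edits. Paaßen (2018b) averages over mappings, and Chauve et al. (2015) count and sample tree alignments, both in polynomial time. Ordered scenarios are counted in the study of genome rearrangements (Miklós and Smith 2015), but we know of no such result for tree edits.

Equation (1) counts the linear extensions of a poset of height two. Counting linear extensions is #P-complete (Brightwell and Winkler 1991), even at height two (Dittmer and Pak 2020). Yet it admits a fully polynomial randomized approximation scheme (Karzanov and Khachiyan 1991). So both the number of mappings and the number in (1) are easy to approximate. The inapproximability in Theorem 6 comes from combining the two.

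## 3 The Script Average Can Be Computed If One Tree Is Shallow

**Theorem 3.** *Let $c$ be a strict metric, and let one of the two trees have at most $h$ nodes on every path from its root. Then $S$ and $\mathbf P_c$ can be computed exactly with $n^{\mathcal O(h)}$ arithmetic operations.*

*Proof.* Scripts can be reversed, so assume that $\bar y$ is the shallow tree.

We first replace schedules by integer times, as in the order polynomial of Stanley (1970). For a fixed merge, (A) and (B) are strict inequalities $\tau_u<\tau_v$ and $\tau_v<\tau_u$, respectively. Let $f_k(q)$ count the triples consisting of a co-optimal mapping with $k$ edits, a merge, and times in $\{1,\dots,q\}$ for the edits that satisfy these inequalities. Grouping by the number of distinct times gives
$$f_k(q)=\sum_{r\le k}a_{k,r}\binom qr,$$
where the $a_{k,r}$ do not depend on $q$. By Theorem 1, $S=\sum_ka_{k,k}$. Since $k\le n$, it suffices to compute all $f_k(q)$ for $q=1,\dots,n+1$ and to interpolate.

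We read a merge from left to right in a *state* $(j,\theta,\rho)$, where:

- $j$ is the number of brackets of $\bar y$ read so far;
- $\theta$ gives each currently open node of $\bar y$ its insertion time, or $*$ if it is matched;
- $\rho$ is the deletion time of the bracket just read, or $\infty$ if that bracket is not a deleted one.

There are at most $(2n+1)(q+1)^{h+1}$ states. Each edit of cost $\gamma$ has the formal weight $z\,\omega^\gamma$. In every sum we keep only the terms with the lowest power of $\omega$. Because coefficients are non-negative, this is compatible with sums and products.

An *insertion step* reads the next bracket of $\bar y$, belonging to a node $v$. If the bracket opens $v$, the step chooses a time $\theta(v)$ and has weight $z\,\omega^{c(-,y_v)}$. If it closes $v$, the step requires $\theta(v)\ne*$ and has weight $1$. In both cases it requires $\theta(v)<\rho$, which is (B), and then sets $\rho=\infty$. Let $R$ be the matrix that holds, for any two states, the total weight of all runs of zero or more insertion steps between them. It is a sum of at most $2n+1$ powers of the one-step matrix.

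For a node $u$ of $\bar x$, let $T_u$ be the corresponding matrix for reading from the opening to the closing bracket of $u$, both included. If $u$ has children $u_1,\dots,u_r$, the part strictly between its brackets has the matrix
$$J_u=R\,T_{u_1}R\cdots T_{u_r}R.$$

If $u$ is deleted at time $\tau$, we obtain
$$T_u[(j,\theta,\rho),(j',\theta',\tau)]=z\,\omega^{c(x_u,-)}\sum_{\rho'}J_u[(j,\theta,\tau),(j',\theta',\rho')],$$
provided that every node that is open at exactly one of $j$ and $j'$ has a time greater than $\tau$. These are the nodes that cross $u$, so this is (A).

If $u$ is matched to a node $v$ whose brackets are number $j+1$ and number $j'$ in $\bar y$, we obtain
$$T_u[(j,\theta,\rho),(j',\theta,\infty)]=g\sum_{\rho'}J_u[(j+1,\theta^*,\infty),(j'-1,\theta^*,\rho')].$$
Here $\theta^*$ extends $\theta$ by $v\mapsto*$. The factor is $g=1$ if $x_u=y_v$, and $g=q\,z\,\omega^{c(x_u,y_v)}$ otherwise, since a replacement may happen at any time. All other entries of $T_u$ are zero.

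Compute these matrices bottom-up, and sum the entries of $R\,T_{\mathrm{root}}R$ that lead from $(0,\emptyset,\infty)$ to a state with $j=2|\bar y|$. Every valid triple of mapping, merge and times is read in exactly one way, and only the co-optimal ones are kept. So the coefficient of $z^k$ is $f_k(q)$.

To obtain $(\mathbf P_c)_{u,v}$, repeat the computation with the match $(u,v)$ forbidden. This counts the cheapest scripts without that match, where the count is zero if the minimum cost rises. The gap entries follow because the row and the column of each node sum to $1$. ∎

## 4 Cheapest Edit Scripts Can Simulate Systems of Equations

A *two-page system* has variables $\sigma_1,\dots,\sigma_m\in\{0,1\}$ and $E\ge1$ equations, possibly repeated. An equation has two *ends* $i\le j$ and reads $\ell=\ell'$, with terms
$$\ell\in\{\sigma_i,1-\sigma_i,0,1\},\qquad\ell'\in\{\sigma_j,1-\sigma_j,0,1\}.$$
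Each equation lies on page $x$ or page $y$. No two equations on the same page have ends $i<i'<j<j'$, as in a book embedding (Bernhart and Kainen 1979). The *width* $w$ is the maximum over $p$ of the number of equations with $i\le p<j$. Let $H(\sigma)$ be the number of violated equations.

**Theorem 4.** *Given a two-page system and integers $K,t\ge1$, we can construct trees $\bar x,\bar y$ with the single label $\mathtt1$, in time polynomial in $m,E,K,t$, such that under unit costs:*

1. *The distance is $d=\mathcal O(m+EKt)$, and both depths are $\mathcal O(w+Kt)$.*
2. *There is one co-optimal mapping $M_\sigma$ for each $\sigma\in\{0,1\}^m$, and no other. For each $i$, a designated node of $\bar x$ is deleted exactly if $\sigma_i=1$.*
3. *With $\lambda=(1+t)^2/(1+2t)$ and $Z=d!\,/\,\big(K^2(1+2t)\big)^E$,*
$$(1-2E\cdot2^{-K})\cdot Z\lambda^{-H(\sigma)}\le S(M_\sigma)\le Z\lambda^{-H(\sigma)}.$$

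*Further, there is a variant over $\{\mathtt1,\mathtt2\}$ with the same properties, in which $M_\sigma$ has no replacements and deletes or inserts exactly $2\sigma_1$ nodes with label $\mathtt2$.*

*Proof.* Each variable becomes a periodic segment that can be shifted left or right at equal cost. The shifts decide which deleted and inserted nodes cross, and thereby how many schedules exist.

**Wires.** Replace each equation $\ell=\ell'$ by two *wires* with the same ends and page. One carries the terms $(\ell,\ell')$ and the other the terms $(1-\ell,1-\ell')$. We call each end of a wire a *port*. Order the ports by variable, and within variable $i$ as follows:

- first the wires from smaller variables, in reverse order of their other ports;
- then the wires with both ends at $i$, with the two ports of each adjacent;
- then the wires to larger variables $j$, by decreasing $j$.

With this order, the ports of two wires can alternate only if their ends satisfy $i<i'<j<j'$. So they never alternate on the same page.

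Each wire will be represented by one node. It also receives $K-1$ nodes called *guards*, plus $tK$ guards for each of its terms that is not the constant $0$. We call wires and guards *chords*. Let $Q\le2EK(1+2t)$ be their number, and set $D=Q+8m$ and $G=2D$.

**Tiles.** We use three *tiles* with four nodes each:
$$A=\mathtt{1(1,1(1))},\qquad B=\mathtt{1(1(1),1)},\qquad C=\mathtt{1(1,1,1)}.$$
Both trees start as a root above the list of tiles $W\,V_1\,W\cdots V_m\,W$, with the *separator* $W=(CA^{2m})^{8m}C$. If variable $i$ has $k_i$ ports, then the *segment* $V_i$ has $(3k_i+1)G$ tiles. It reads $ABAB\cdots AB$ in $\bar x$ and $BABA\cdots BA$ in $\bar y$.

*Slot* $p$ is the place after the $p$th tile. The $r$th port of variable $i$ sits at the slot $(3r-1)G$ tiles into $V_i$. A port at slot $p$ has the *window* $[p-G,p+G]$. Windows are at least $G$ tiles away from each other and from the ends of their segment.

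**Chords.** A chord $[p,p']$ is a node that encloses exactly the tiles between slots $p$ and $p'$. A wire on page $x$ becomes a chord of $\bar x$ between its two ports, and its guards become chords of $\bar y$. On page $y$, the trees change roles.

The first $K-1$ guards of a wire span the window of its first port. The $tK$ guards for a term at slot $p$ span the following interval.

| term | wire on page $x$ | wire on page $y$ |
|---|---|---|
| $1$ | $[p-G,p+G]$ | $[p-G,p+G]$ |
| $\sigma_i$ | $[p,p+G]$ | $[p-G,p]$ |
| $1-\sigma_i$ | $[p-G,p]$ | $[p,p+G]$ |

Within each tree, the intervals are nested or disjoint. We stack chords with equal intervals in a chain, so we indeed obtain trees. No chord interval occurs in both trees. A tile lies below at most $4w+1$ wires and $K+tK$ guards, which proves the depth bound.

**The mappings $M_\sigma$.** We match the roots, match the separators tile by tile, and leave all chords unmatched.

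- If $\sigma_i=1$, we match tile $p$ of $\bar x$ to tile $p+1$ of $\bar y$ within $V_i$. This inserts a $B$ at the start and deletes a $B$ at the end.
- If $\sigma_i=0$, we match tile $p$ to tile $p-1$. This deletes an $A$ at the start and inserts an $A$ at the end.

The cost is $D$. The designated node for $i$ is the root of the last tile of $V_i$ in $\bar x$.

**There are no other co-optimal mappings.** Let $M$ cost at most $D$. Define the *position* of a bracket as the number of tile nodes opened before it. Compare it with the number of matched nodes opened before it. The position is larger by at most $D$ and smaller by at most $Q+1\le D$. For two matched brackets the latter number is the same, so their positions differ by at most $G$.

The brackets of a chord or root $[p,p']$ have positions $4p$ and $4p'$. Any two distinct positions of this kind differ by at least $4G$. The two positions of a tile node differ by at most $4$. Hence a chord or root can only be matched to a chord or root with the same interval. So all chords are unmatched, tile nodes are matched only to tile nodes, and $M$ spends at most $8m$ outside the chords.

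Call a tile *intact* if its four nodes are matched without replacement. The partner of its root is an ancestor of the other three partners, so the partners form a single, equal tile. At most $8m$ tiles of $\bar x$ are not intact. If an intact tile $p$ is matched to tile $p+e$, then at least $4|e|$ earlier tile nodes are unmatched, so $|e|\le2m$.

We now choose one intact tile, called an *anchor*, in each separator and each segment of $\bar x$.

- A separator has $8m+1$ tiles $C$, so one of them is intact. The tiles $C$ occupy the same places in both trees and are more than $2m$ apart, so $e=0$.
- A segment has at least $G\ge16m$ tiles. So it has an intact tile with at least $2m$ tiles of the segment on either side. Its partner lies in the same segment, so $e$ is odd.

There are $2m$ zones between consecutive anchors, and tile nodes can only be matched within their zone. The two sides of each zone differ in length by an odd number of tiles, so each zone costs at least $4$. This uses up the whole budget. Therefore the roots are matched, there are no replacements, and $e=\pm1$ in each segment. Moreover, all tiles are intact except for one tile on the longer side of each zone.

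Omitting that tile must turn the longer side into the shorter one. In the zone before a segment anchor, omitting the first tile of the segment does so. In the zone after it, omitting the last tile does so. Two omissions give the same word only if they lie in one run of equal tiles, and these two tiles differ from their neighbors. So the choice is unique, $M=M_\sigma$ for some $\sigma$, and $d=D$.

**Counting scripts.** Under $M_\sigma$, slot $p$ of $\bar x$ inside $V_i$ corresponds to slot $p+1$ of $\bar y$ if $\sigma_i=1$, and to slot $p-1$ otherwise. Chord brackets lie at multiples of $G$ from the start of their segment and away from its ends. So no stretch contains both deleted and inserted brackets, and (1) applies.

The nodes of the edited tiles cross nothing. A guard can only cross its own wire, and by the table, the guards of a term do so exactly if the term has value $1$. Thus a wire whose terms sum to $r$ crosses exactly $K-1+tKr$ guards. All remaining crossings are between a wire on page $x$ and a wire on page $y$.

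Let $\mathcal G$ be the event that each wire on page $x$ is deleted before its crossing guards are inserted, and each wire on page $y$ is inserted after its crossing guards are deleted. For one wire this has probability $1/(K(1+tr))$. Different wires involve disjoint sets of edits, so these events are independent.

The two wires of an equation have $r=0$ and $r=2$ if it holds, and both have $r=1$ if it fails. The equation therefore contributes the factor
$$\frac1{K^2(1+2t)}\ \text{ if it holds,}\qquad\frac1{K^2(1+t)^2}\ \text{ if it fails.}$$
Hence $d!\cdot\Pr[\mathcal G]=Z\lambda^{-H(\sigma)}$, which is the upper bound.

Given $\mathcal G$, the time of a wire on page $x$ is distributed as the minimum of at least $K$ uniform times. It exceeds $1/2$ with probability at most $2^{-K}$. Likewise, the time of a wire on page $y$ is below $1/2$ with probability at most $2^{-K}$. If none of these $2E$ events occurs, all crossings between wires are respected as well. This gives the lower bound.

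For the variant, give the label $\mathtt2$ to the root of every $B$ in $V_1$, in both trees. The argument is unchanged, because the two tiles of each segment still differ from each other and from $C$. ∎

**Remark:** The weights $\lambda^{-H}$ are those of a planar Ising model with external fields, whose ground states are NP-hard to find (Barahona 1982). Biasing a random order by many copies of an element is a known device; see Arenas et al. (2026). The new step is that co-optimal mappings can switch these copies on and off.

## 5 Two-Page Systems Can Evaluate Boolean Formulas

To keep the trees shallow, we need systems of small width in which errors are suppressed already by polynomially large weights. Let $\#\psi$ be the number of satisfying assignments of a formula $\psi$.

**Theorem 5.** *Let $\psi$ be a Boolean formula of size $s$ on $1\le N\le s$ variables. In polynomial time we can construct a two-page system with $m$ variables, at most $10m$ equations and width $\mathcal O(s)$, and a number $H_0\le\min H$, with the following properties.*

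*The map $\sigma\mapsto(\sigma_1,\dots,\sigma_N)$ is a bijection from $\{\sigma:H(\sigma)=H_0\}$ to the satisfying assignments of $\psi$. Further, for all $\Lambda\ge8m$,*
$$\sum_{\sigma:\,H(\sigma)>H_0}\Lambda^{H_0-H(\sigma)}\le\frac{8m}\Lambda\cdot\max\{1,\#\psi\}.$$

*Proof.* We create variables from left to right and maintain two stacks, $x$ and $y$. A stack entry has the value of the variable that pushed it. When $\sigma_j$ pops an entry pushed by $\sigma_i$, we add the equation $\sigma_i=\sigma_j$ on the page of that stack. There are five instructions.

- **Input:** a new variable pushes an entry on $x$.
- **Move:** a new variable pops from one stack and pushes on the other.
- **Copy:** a new variable pops from $x$ and pushes two entries on $x$.
- **Test:** a new variable $\sigma_j$ pops from $x$, and we add $\sigma_j=1$.
- **Nand:** we create three consecutive variables $a,b,g$. Variable $a$ pops from $x$, variable $b$ pops from $y$, and $g$ pushes on $x$. On page $x$ we add $a=1-b$, $a=1$ and $b=1$ once each, and $a=1-g$, $b=1-g$ and $g=1$ twice each.

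Equations with a constant have both ends at their variable. Of the nine Nand equations, exactly three fail if $g=\neg(a\wedge b)$. Otherwise five fail, or all nine if $a=b=g=0$. We let $H_0$ be three times the number of Nand instructions.

By the stack discipline, the equations from pops respect the page condition. Among the Nand equations, only $a=1-g$ has a variable strictly between its ends. That variable is $b$, and no equation on page $x$ leads from $b$ to outside $\{a,b,g\}$. So we obtain a two-page system.

Regard the stacks as one list, with their tops meeting at a cursor. Moves shift the cursor, so we can copy or test any entry and apply Nand to any two adjacent entries. With $g=\neg(a\wedge b)$, we obtain exclusive or by
$$(a,b)\to(a,a,b,b)\to(a,g,b)\to(a,g,g,b)\to\big(\neg(a\wedge g),\neg(g\wedge b)\big)\to(a\oplus b).$$
We can then *exchange* adjacent entries by the standard planar crossover (McColl 1981):
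$$(a,b)\to(a,a,b,b)\to(a,a\oplus b,b)\to(a,a\oplus b,a\oplus b,b)\to(b,a).$$

Our program starts with $N$ inputs, which stay in the list as *stored bits*. It then runs $N$ identical rounds. Each round evaluates $\psi$, keeping intermediate values to the right of the stored bits, and tests the result. To read a variable, it copies the stored bit and exchanges the copy past the later stored bits. The list always has length $\mathcal O(s)$, so the width is $\mathcal O(s)$.

A *check* is the equation of a pop, the equation of a test, or the condition $g=\neg(a\wedge b)$ of a Nand. There are at most $2m$ checks. If $F$ is the set of checks that fail under $\sigma$, then $H(\sigma)\ge H_0+|F|$, and $H(\sigma)=H_0$ if $F$ is empty. Each non-input variable is determined by the earlier variables and by whether one particular check fails. So $\sigma$ is determined by its inputs and $F$. The case $F=\emptyset$ gives the bijection.

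Now fix a set $F$ of $f\ge1$ checks. If we regard an exchange as a single step, each step handles at most one stored bit. So $F$ determines at most $f$ stored bits outside of which all stored bits keep their input values.

If $f<N$, some round has no failed check, and the stored bits at its start satisfy $\psi$. This leaves at most $2^f\cdot\#\psi$ possible inputs. If $f\ge N$, there are at most $2^N\le2^f$ inputs anyway. As there are at most $(2m)^f$ sets $F$ of size $f$, the sum in the theorem is at most
$$\max\{1,\#\psi\}\cdot\sum_{f\ge1}\Big(\frac{4m}\Lambda\Big)^f\le\frac{8m}\Lambda\cdot\max\{1,\#\psi\}.\qquad∎$$

## 6 The Script Average Cannot Be Approximated

We use the Exponential Time Hypothesis (ETH) in the following form: 3-SAT cannot be decided in time $2^{o(s)}$, where $s$ is the number of variables plus clauses (Impagliazzo et al. 2001).

**Theorem 6.** *Let $0<\varepsilon<1/2$. The following statements hold for every strict metric, even on trees in which all nodes have the same label.*

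1. *It is NP-hard to distinguish whether a given entry of the script average is at most $\varepsilon$ or at least $1-\varepsilon$. Under ETH, this cannot be done in time $2^{o(h)}\,n^{\mathcal O(1)}$, where $h$ is the larger depth of the two trees.*
2. *Computing $S$ is #P-complete, and computing an entry of the script average is #P-hard, under Turing reductions.*
3. *It is NP-hard to approximate $S$ within a factor $2^{d^{1-\varepsilon}}$.*
4. *Unless NP = RP, no polynomial-time algorithm samples a cheapest script within total variation distance $1-\varepsilon$ of the uniform distribution.*

*Further, let $c$ be the Euclidean cost of the one-dimensional embedding that puts $\mathtt1$ and the gap at $0$ and $\mathtt2$ at $1$. Then it is NP-hard to approximate the pseudo edit distance $\tilde d_c$ within a factor $2^{d^{1-\varepsilon}}$.*

*Proof.* On trees with one label, the cost of any mapping is a fixed multiple of its unit cost. By Theorem 1, all strict metrics then have the same cheapest scripts, so we work with $c_0$.

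Given a formula $\psi$, take the system of Theorem 5, repeat every equation $L$ times, and apply Theorem 4. Set
$$\Lambda=\lambda^L,\qquad Z'=Z\Lambda^{-H_0},\qquad\eta=20mL\cdot2^{-K}+8m/\Lambda.$$
We will always choose $K,L,t$ polynomially bounded and such that $\eta\le1/2$. Then $Z'$ can be computed in polynomial time, and the two theorems yield
$$(1-\eta)\cdot\#\psi\le S/Z'\le\#\psi+\frac{8m}\Lambda\cdot\max\{1,\#\psi\}.\tag2$$

Draw a cheapest script uniformly at random, and let $M_\sigma$ be its mapping. If $\psi$ is satisfiable, each $\sigma$ with $H(\sigma)=H_0$ has probability at least
$$\frac{1-20mL\cdot2^{-K}}{(1+8m/\Lambda)\cdot\#\psi}\ge\frac{1-\eta}{\#\psi}.\tag3$$
So the inputs of $\sigma$ are within total variation distance $\eta$ of a uniform satisfying assignment. Note that $p=\Pr[\sigma_1=1]$ is the entry of the script average for deleting the first designated node.

Let $\varphi$ be a 3-CNF formula on $N$ variables, where we may assume that $N$ is large. Add a new first variable $b$ and $N$ dummy variables, and define
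$$\varphi^+=(b\wedge\varphi)\vee(\text{all }2N+1\text{ variables are }0).$$
This formula has one satisfying assignment with $b=0$ and $2^N\cdot\#\varphi$ with $b=1$.

**Claim 1:** Let $\psi=\varphi^+$, let $s$ be its size, and let $t=\lceil\sqrt s\,\rceil$, so that $\lambda\ge\sqrt s/2$. Because $m$ is polynomial in $s$, a constant $L$ and $K=\mathcal O(\log s)$ ensure $\eta\le\varepsilon/2$. If $\varphi$ is unsatisfiable, then $p\le\eta$. Otherwise $p\ge1-2^{-N}-\eta\ge1-\varepsilon$. The trees have polynomial size and depth $\mathcal O(Ls+Kt)=\mathcal O(s)$, and $s$ is linear in the size of $\varphi$. This also gives the bound under ETH.

**Claim 2:** Counting is in #P, because a cheapest script has at most $n$ edits and $d$ can be computed in polynomial time. For hardness, let $t=1$, so that $\lambda=4/3$, and choose $K,L$ with $\eta\le2^{-3N-4}$. For $\psi=\varphi$, rounding $S/Z'$ gives $\#\varphi$ by (2). For $\psi=\varphi^+$, the number $1-p$ is within $\eta$ of $1/(1+2^N\cdot\#\varphi)$. The possible values of this fraction are at least $2^{-3N-2}$ apart, so we can recover $\#\varphi$ from $p$.

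**Claim 3:** Let $\psi=\varphi$, $t=1$, $L=m^{\lceil2/\varepsilon\rceil}$ and $K=\lceil\log_2(80mL)\rceil$. By (2), $S/Z'$ is at least $1/2$ if $\varphi$ is satisfiable and at most $8m/\Lambda$ otherwise. These bounds differ by a factor $2^{\Omega(L)}$. Since $d=\mathcal O(L^{1+\varepsilon/2}\log L)$, we have $d^{1-\varepsilon}=o(L)$. So an approximation within $2^{d^{1-\varepsilon}}$ decides satisfiability.

**Claim 4:** Let $\psi=\varphi$ and $\eta\le\varepsilon/2$. If $\varphi$ is satisfiable, a script from such a sampler encodes a satisfying assignment with probability at least $(1-\eta)-(1-\varepsilon)\ge\varepsilon/2$. We can verify the assignment, so 3-SAT would be in RP.

**Pseudo edit distance:** Use the two-label variant of Theorem 4, with $\psi=\varphi^+$ and the parameters of Claim 3. Then $\tilde d_c=2p$. If $\varphi$ is satisfiable, (3) gives $p\ge1/4$. Otherwise, every $\sigma$ with $\sigma_1=1$ has $H(\sigma)>H_0$, so Theorems 4 and 5 together with (2) give $p\le16m/\Lambda$. These bounds again differ by a factor $2^{\Omega(L)}$. ∎

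**Remark:** Two of these bounds are nearly tight. By Theorem 2, the number of co-optimal mappings times $d!$ approximates $S$ within $4^d$, and this product can be computed in polynomial time. The bound under ETH matches Theorem 3 up to a factor $\log n$ in the exponent. We do not know whether time $f(h)\cdot n^{\mathcal O(1)}$ is possible. Raising the weights to pass from hard ground states to inapproximability is a standard step (Jerrum and Sinclair 1993).

In the instances of Claim 1, the mapping average of the entry is exactly $1/2$. Unless P = NP, no polynomial-time correction of the mapping average can guarantee an additive error of $1/2-\varepsilon$ with respect to the script average. Counting one script per mapping is therefore essential to the efficiency of the method of Paaßen et al. (2018).

**Remark:** One might prefer to identify scripts that pass through the same forests, and so to count shortest paths in the graph of unlabeled forests. The statements about $S$ in Claims 2 and 3 hold for this count as well.

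To see this, suppose that deleting $u$ and deleting $v\ne u$ give the same forest. If $u$ is an ancestor of $v$, comparing the number of siblings at the level of $u$ shows that $u$ has exactly one child. By induction, $u$ and $v$ lie on an unbranched chain. Otherwise, $u$ and $v$ lie in two different sibling subtrees. Comparing the sibling lists from the left and from the right shows that $u$ and $v$ are leaves in one run of sibling leaves. Conversely, in both situations the two deletions agree. Insertions are the reverse case.

The number of paths is the sum, over all cheapest scripts, of the reciprocal of the product of the step multiplicities. Here the multiplicity of a step is the number of edits with the same result. In the trees of Theorem 4, a chain of $k$ chords with equal intervals contributes $1/k!$ in every script. The contribution of an edited tile depends only on the order of its four edits. By (1), these orders are uniform and independent across tiles. The mean contribution $\kappa$ is the same for $A$ and $B$, which are mirror images, and the same for deletion and insertion. So the number of paths is $S\cdot\kappa^{2m}/\prod k!$, where the product runs over the chains. This is $S$ times a factor that can be computed in polynomial time.
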